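# A short proof and a correction of a consistency theorem for M-estimators in pseudolinear models

Claude

*Autonomous unpublished manuscript*

*Abstract.* Estimators minimizing $\sum_1^n\varrho(Y_i-\tau(u(z_i^\top\beta)))$ are studied for independent observations $Y_i\sim F_{u(z_i^\top\beta_0)}$ with bounded nonrandom regressors. Liese and Vajda proved that, under their regularity conditions, identifiability and a localization condition imply consistency. We give a short proof under the same assumptions, with no uniform law of large numbers and no covering of the parameter space. Their theorem further asserts that localization can be omitted when $\tau(u(z^\top\beta))$ is bounded. A counterexample shows that this is false. We prove it under an additional condition at infinity, which is satisfied, for instance, if the parent model is identifiable or if the limiting design gives no mass to hyperplanes through the origin.

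*Keywords:* M-estimator, pseudolinear model, consistency, weak convergence

*MSC:* 62F10, 62F12

## 1. Introduction

Let $(F_\theta:\theta\in\Theta)$ be a family of distributions on $\mathbb R$ indexed by an open interval, and let $Y_1,Y_2,\dots$ be independent with

$$Y_i\sim G_{z_i},\qquad G_z=F_{u(z^\top\beta_0)}. \tag{1}$$

Here $z_i\in\mathscr Z\subset\mathbb R^p$ are nonrandom regressors, $u:\mathbb R\to\Theta$ is known, and $\beta_0$ lies in an open set $B\subset\mathbb R^p$. Given $\varrho:\mathbb R\to[0,\infty)$ and $\tau:\mathbb R\to\mathbb R$, put $\varphi=\tau\circ u$. An *M-estimator* is a sequence of $B$-valued statistics $\hat\beta_n$ which a.s. minimize over $B$ the function

$$m_n(\beta)=\frac1n\sum_{i=1}^n\varrho(Y_i-\varphi(z_i^\top\beta)). \tag{2}$$

It is *consistent* if $\hat\beta_n\to\beta_0$ in probability.

Write $\mu_n=n^{-1}\sum_1^n\delta_{z_i}$, let $\mu$ be the weak limit of these measures, and set

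$$R(z,t)=\int\varrho(y-t)\,\mathrm dG_z(y),$$

$$m_n^*(\beta)=E\,m_n(\beta)=\int R(z,\varphi(z^\top\beta))\,\mathrm d\mu_n(z),\qquad m^*(\beta)=\int R(z,\varphi(z^\top\beta))\,\mathrm d\mu(z).$$

We keep $\beta_0$ fixed, and infima over $\beta$ are taken within $B$. Liese and Vajda [9] use the following identifiability and localization conditions.

**(a)** $\displaystyle\inf_{\|\beta-\beta_0\|>\varepsilon}m^*(\beta)>m^*(\beta_0)$ for all $\varepsilon>0$.

**(b)** To each $\delta>0$ there corresponds $c$ with $\displaystyle\liminf_n P\Big(\inf_{\|\beta-\beta_0\|>c}m_n(\beta)>m_n(\beta_0)\Big)>1-\delta$.

Their main result, Theorem 2 of [9], makes two assertions under the regularity conditions listed in Section 2.

**(T1)** Conditions (a) and (b) imply consistency.

**(T2)** If $\varphi(z^\top\beta)$ is bounded on $\mathscr Z\times B$, then (a) alone implies consistency.

The proof in [9] establishes uniform convergence of $m_n$ by truncation, equicontinuity and a finite decomposition of the parameter set (Lemmas 4–7 there). This approach is classical in nonlinear regression, see e.g. Jennrich [7]. The usual way to avoid uniform convergence is that of Wald [12]. One replaces the loss by its infima over small balls, passes to a monotone limit, selects a finite subcover, and applies a law of large numbers to each ball. Short proofs of this type for identically distributed observations are given by Chafaï and Concordet [2]. The closest recent work is that of Bücher, Segers and Staud [1], who use Wald's idea for fixed designs and compact parameter spaces. They allow semicontinuous criteria and triangular arrays, and (T1) can be deduced from their Corollary 3.3 after localization.

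In Section 3 we prove (T1) without any of these approximations. The only probabilistic estimate is that an average of $n$ independent variables of modulus one has variance at most $1/n$. It shows that a randomly selected observation is asymptotically independent of the estimator. Taking expectations in $m_n(\hat\beta_n)\le m_n(\beta_0)$ and applying Fatou's lemma then identifies every limit law of $\hat\beta_n$.

The ingredients are known. Weak convergence of measures is combined with lower semicontinuity in the consistency theory of Dupačová and Wets [3], and passing to limit laws in an expected cost is the method of Dupuis and Ellis [4]. The link between nonrandom limits of empirical measures and asymptotic independence is familiar from propagation of chaos, cf. Sznitman [10]. The limit law $\Gamma$ used below appears in both [9] and [1]. We have not seen the argument of Section 3 in the literature on M-estimation.

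Assertion (T2) cannot be proved as stated, because it is false. Section 4 gives a counterexample and a corrected theorem with one additional condition. Section 5 verifies this condition in three situations, one of which comprises all models where the uniform convergence claimed in Lemma 7 of [9] is valid. Section 3 does not depend on these two sections, and no result of [9] is used in any proof.

## 2. Regularity conditions

The following conditions are those of Theorem 2 in [9], with the same labels. They are assumed throughout.

**(E1)** $\varrho$ is continuous, and $\varrho(y+t)\le\varrho(y+s)+\varrho(y-s)$ whenever $y\in\mathbb R$ and $|t|\le s$.

**(E2)** $\tau$ is continuous and strictly monotone.

**(EM1)** $\displaystyle\lim_{N\to\infty}\sup_{a<\theta<b}\int_{|y|>N}\varrho(y-t)\,\mathrm dF_\theta(y)=0$ for all $t\in\mathbb R$ and all $a<b$ in $\Theta$.

**(M1)** $F_\theta$ is weakly continuous in $\theta$.

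**(M2)** $u$ is continuous and strictly monotone.

**(M3)** $\mathscr Z$ is compact.

**(M4)** $\mu_n$ converges weakly to a probability measure $\mu$ on $\mathscr Z$.

By (M1) and (M2), $G_z$ is weakly continuous in $z$. The values $u(z^\top\beta_0)$, $z\in\mathscr Z$, form a compact subset of $\Theta$. Hence (E1), together with (EM1) for $t=\pm s$, gives

$$\lim_{N\to\infty}\ \sup_{z\in\mathscr Z}\int_{|y|>N}\ \sup_{|t|\le s}\varrho(y-t)\,\mathrm dG_z(y)=0\qquad\text{for all }s>0. \tag{3}$$

We use three textbook facts about random vectors (cf. Kallenberg [8], Chaps. 4 and 5).

- A sequence bounded in probability has a subsequence converging in distribution.
- Convergence in distribution is equivalent to pointwise convergence of characteristic functions to that of the limit.
- If $X_n\to X$ in distribution and $h\ge0$ is continuous, then $Eh(X)\le\liminf_n Eh(X_n)$ (Fatou's lemma). If the $h(X_n)$ are uniformly integrable, then $Eh(X_n)\to Eh(X)<\infty$.

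**Lemma 1.** *The function $R$ is finite and continuous on $\mathscr Z\times\mathbb R$. Consequently $m^*,m_1^*,m_2^*,\dots$ are equicontinuous at each point of $\mathbb R^p$, and $m_n^*\to m^*$ pointwise.*

*Proof.* Let $(x_k,t_k)\to(x,t)$ in $\mathscr Z\times\mathbb R$, and take $X_k\sim G_{x_k}$ and $X\sim G_x$. Then $\varrho(X_k-t_k)\to\varrho(X-t)$ in distribution. For each $N$ these variables are uniformly bounded on the events $\{|X_k|\le N\}$, so they are uniformly integrable by (3). Thus $R(x_k,t_k)\to R(x,t)<\infty$. The remaining statements follow from the compactness of $\mathscr Z$ and from (M4). □

## 3. Main result

The following theorem contains (T1).

**Theorem 1.** *Let the regularity conditions and* (a) *hold. Then every M-estimator which is bounded in probability is consistent. In particular,* (a) *and* (b) *imply consistency.*

*Proof.* On the event in (b) we have $\|\hat\beta_n-\beta_0\|\le c$ a.s., so (b) implies boundedness in probability. It is therefore enough to consider a subsequence along which the law of $\hat\beta_n$ tends weakly to a probability measure $\pi$, and to show that $\pi=\delta_{\beta_0}$. All limits below are taken along this subsequence.

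(I) Let $J=J_n$ be uniform on $\{1,\dots,n\}$ and independent of the observations, and put $\mathrm d\Gamma(y,z)=\mathrm dG_z(y)\,\mathrm d\mu(z)$. We claim that

$$(Y_J,z_J,\hat\beta_n)\longrightarrow\Gamma\otimes\pi\quad\text{in distribution.} \tag{4}$$

Take $f(y,z)=\mathrm e^{\mathrm i(ay+b^\top z)}$ and $g(\beta)=\mathrm e^{\mathrm iw^\top\beta}$. The average $\bar f_n=n^{-1}\sum_{j=1}^n f(Y_j,z_j)$ has variance at most $1/n$. Its mean $\iint f\,\mathrm dG_z\,\mathrm d\mu_n$ tends to $\int f\,\mathrm d\Gamma$ by (M4), since the inner integral is continuous in $z$. So $\bar f_n\to\int f\,\mathrm d\Gamma$ in $L_2$, and

$$E\big[f(Y_J,z_J)\,g(\hat\beta_n)\big]=E\big[\bar f_n\,g(\hat\beta_n)\big]\longrightarrow\int f\,\mathrm d\Gamma\int g\,\mathrm d\pi .$$

This is (4) in terms of characteristic functions.

(II) The function $\varrho(y-\varphi(z^\top\beta))$ is nonnegative and continuous, and its $\Gamma$-integral is $m^*(\beta)$. By (4), Fatou's lemma and Lemma 1,

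$$\int m^*\,\mathrm d\pi\le\liminf_n E\,\varrho\big(Y_J-\varphi(z_J^\top\hat\beta_n)\big)=\liminf_n E\,m_n(\hat\beta_n)\le\lim_n E\,m_n(\beta_0)=m^*(\beta_0).$$

The measure $\pi$ is carried by the closure of $B$. By (a) and the continuity of $m^*$, we have $m^*(\beta)>m^*(\beta_0)$ at every point $\beta\ne\beta_0$ of this closure. Hence $\pi=\delta_{\beta_0}$. □

## 4. The bounded case

Regressors which approach zero enter $\mu$ as if they were equal to zero, but a large $\beta$ can still detect them. This leads to a counterexample to (T2).

**Example 1** (an inconsistent least squares estimator). Take $p=1$, $B=\Theta=\mathbb R$, $\mathscr Z=[-1,1]$, $u(x)=x$, $\tau=\tanh$ and $\varrho(y)=y^2$. Let $F_\theta$ be the law of

$$\tanh\theta+(1-|\tanh\theta|)\,U,\qquad U\text{ uniform on }(\tfrac12,1).$$

All these laws are carried by $(-1,1)$. Put $z_i=1$ if $i\equiv1\pmod 8$, $z_i=-1$ if $i\equiv2\pmod8$, and $z_i=1/i$ otherwise. The regularity conditions hold with $\mu=\frac18\delta_1+\frac18\delta_{-1}+\frac34\delta_0$, and $\varphi=\tanh$ is bounded.

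The means of $G_{\pm1}$ are $\pm\tanh\beta_0+d$, where $d=\frac34(1-|\tanh\beta_0|)$. The terms containing $d$ cancel, and we obtain

$$m^*(\beta)-m^*(\beta_0)=\tfrac14(\tanh\beta-\tanh\beta_0)^2.$$

So (a) holds for every $\beta_0\in B$. Since $|Y_i|<1$ and $z_i\ne0$, each summand of $m_n$ is strictly increasing for large positive $\beta$ and strictly decreasing for large negative $\beta$. The set of minimizers is thus nonempty and compact, and its least element is an M-estimator.

Now let $\beta_0=0$, so that the $Y_i$ are uniform on $(\frac12,1)$. Then

$$m_n(\beta)-m_n(0)=\frac1n\sum_{i=1}^n\big(\tanh^2(z_i\beta)-2Y_i\tanh(z_i\beta)\big)\ge-2|\beta|.$$

Letting $\beta\to+\infty$ in the middle expression, we find for any M-estimator that a.s.

$$-2|\hat\beta_n|\le m_n(\hat\beta_n)-m_n(0)\le1-\frac2n\sum_{i=1}^nY_i\operatorname{sgn}z_i\longrightarrow1-2\cdot\tfrac34\cdot\tfrac34=-\tfrac18 .$$

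Hence $\liminf_n|\hat\beta_n|\ge1/16$ a.s., and (T2) fails.

The error in [9] originates in Lemma 5 there. It states that the functions $z\mapsto\varphi(z^\top\beta)$, $\beta\in B$, if uniformly bounded, are totally bounded in the supremum norm. This is correct for bounded $B$, which is all that (T1) requires. But the functions $\tanh(kz)$, $k=1,2,\dots$, tend to a discontinuous limit and have no uniformly convergent subsequence.

What fails in Example 1 is the uniform convergence of $m_n^*$ to $m^*$. The random part $m_n-m_n^*$ does tend to zero uniformly, by the counting argument of Vapnik and Chervonenkis [11].

**Lemma 2.** *If $\varphi(z^\top\beta)$ is bounded on $\mathscr Z\times B$, then $E\sup_{\beta\in B}|m_n(\beta)-m_n^*(\beta)|\to0$.*

*Proof.* Let $s>0$ be a bound for $|\varphi(z^\top\beta)|$, and let $\eta>0$. Choose $N$ so that the integrals in (3) are at most $\eta$. For a grid $-s=t_0<\dots<t_k=s$, denote by $q(t)$ the largest grid point not exceeding $t$. Take the grid so fine that $|\varrho(y-t)-\varrho(y-q(t))|\le\eta$ for $|y|\le N$ and $|t|\le s$. The function

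$$\tilde m_n(\beta)=\frac1n\sum_{i=1}^n\varrho\big(Y_i-q(\varphi(z_i^\top\beta))\big)\,1_{\{|Y_i|\le N\}}$$

then satisfies $E\sup_B|m_n-\tilde m_n|\le2\eta$, and so $\sup_B|m_n^*-E\tilde m_n|\le2\eta$.

The values $q(\varphi(z_i^\top\beta))$, $i\le n$, are determined by which of the $nk$ sets $\{\beta:\varphi(z_i^\top\beta)\ge t_j\}$, $j\ge1$, contain $\beta$. As $\varphi$ is continuous and monotone, each of these sets is a closed half-space, empty, or all of $\mathbb R^p$. By Proposition 1 in the Appendix, there are at most $(nk+1)^p$ different random variables among the $\tilde m_n(\beta)$, $\beta\in B$.

Each of them is an average of $n$ independent variables with values in a fixed interval $[0,C]$. By Hoeffding's inequality [6], such an average deviates from its mean by more than $\eta$ with probability at most $2\mathrm e^{-2n\eta^2/C^2}$. Consequently

$$E\sup_B|m_n-m_n^*|\le5\eta+2C(nk+1)^p\,\mathrm e^{-2n\eta^2/C^2}.$$

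Let $n\to\infty$ and then $\eta\to0$. □

The hypothesis missing from (T2) concerns the quantity

$$\Delta=\lim_{c\to\infty}\ \liminf_n\ \inf_{\|\beta-\beta_0\|>c}m_n^*(\beta)-m^*(\beta_0), \tag{5}$$

where $\inf\emptyset=\infty$. The outer limit exists by monotonicity.

**Theorem 2.** *Let the regularity conditions and* (a) *hold, and let $\varphi(z^\top\beta)$ be bounded on $\mathscr Z\times B$. If $\Delta>0$, every M-estimator is consistent. If $\Delta<0$, no M-estimator is consistent.*

*Proof.* (I) If $\Delta>0$, there are $c,\eta>0$ such that $\inf_{\|\beta-\beta_0\|>c}m_n^*(\beta)>m_n^*(\beta_0)+\eta$ for all large $n$. Lemma 2 then gives (b), and Theorem 1 applies.

(II) By Lemma 2, $m_n^*(\hat\beta_n)-\inf_Bm_n^*\to0$ in probability. If $\hat\beta_n$ is consistent, then $m_n^*(\hat\beta_n)\to m^*(\beta_0)$ in probability by Lemma 1. Thus $\inf_Bm_n^*\to m^*(\beta_0)$, which forces $\Delta\ge0$. □

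We make no claim about the boundary case $\Delta=0$.

## 5. Applications

We now give conditions under which (T2) is valid. The last of them is the identifiability condition (A) of [9] for the parent model. It refers to the function $M_\theta^*(\theta')=\int\varrho(y-\tau(\theta'))\,\mathrm dF_\theta(y)$ on $\Theta\times\Theta$.

**Corollary 1.** *Let the regularity conditions and* (a) *hold, and let $\varphi(z^\top\beta)$ be bounded on $\mathscr Z\times B$. Each of the following conditions implies $\Delta>0$, and hence consistency:*

(i) *$m_n^*\to m^*$ uniformly on $B$;*

(ii) *$\mu(z:z^\top v=0)=0$ for all nonzero $v\in\mathbb R^p$;*

(iii) *$\inf_{|\theta'-\theta|>\varepsilon}M_\theta^*(\theta')>M_\theta^*(\theta)$ for all $\theta\in\Theta$ and $\varepsilon>0$.*

*Proof.* Under (i), the inequality $\Delta>0$ is immediate from (a). For the other two cases suppose that $\Delta\le0$. Then along a subsequence there are $\beta_n\in B$ with

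$$\|\beta_n\|\to\infty,\qquad\beta_n/\|\beta_n\|\to v,\qquad\limsup_n\big(m_n^*(\beta_n)-m_n^*(\beta_0)\big)\le0.$$

By (M4) and Skorokhod's representation theorem [8], there are random vectors $\zeta_n\sim\mu_n$ and $\zeta\sim\mu$ with $\zeta_n\to\zeta$ a.s. The functions

$$d_n(z)=R(z,\varphi(z^\top\beta_n))-R(z,\varphi(z^\top\beta_0))$$

are uniformly bounded by Lemma 1, and

$$\limsup_n E\,d_n(\zeta_n)\le0. \tag{6}$$

Almost surely on the event $D=\{\zeta^\top v\ne0\}$, the sequences $\zeta_n^\top\beta_n$ and $\zeta^\top\beta_n$ have the same infinite limit. Their images under the monotone function $\varphi$ are bounded and so have the same finite limit. By Lemma 1,

$$d_n(\zeta_n)-d_n(\zeta)\to0\quad\text{a.s. on }D. \tag{7}$$

Under (ii) we have $P(D)=1$. Since $E\,d_n(\zeta)=m^*(\beta_n)-m^*(\beta_0)$, relations (6), (7) and bounded convergence contradict (a).

Under (iii) we have $d_n\ge0$, because $d_n(z)=M_\theta^*(\theta')-M_\theta^*(\theta)$ with $\theta=u(z^\top\beta_0)$ and $\theta'=u(z^\top\beta_n)$. On $D$, strict monotonicity keeps $u(\zeta^\top\beta_n)$ away from $u(\zeta^\top\beta_0)$ for large $n$. Hence (iii) and (7) give $\liminf_n d_n(\zeta_n)>0$ a.s. on $D$. Moreover $P(D)>0$. Otherwise $m^*$ would be constant on the line through $\beta_0$ in direction $v$, which (a) excludes since $B$ is open. Fatou's lemma now contradicts (6). □

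Condition (i) is the conclusion of Lemma 7 in [9], and it holds, for example, when $B$ is bounded or $\mathscr Z$ is finite. Condition (ii) holds whenever $\mu$ has a Lebesgue density. Condition (iii) holds for least squares whenever $\tau(\theta)$ is the mean of $F_\theta$.

## Appendix: Half-spaces

The following bound is classical, cf. Harding [5] for the dual problem of partitioning points by a hyperplane. We include its proof for completeness.

**Proposition 1.** *Let $H_l=\{x\in\mathbb R^p:a_l^\top x\ge b_l\}$ for $1\le l\le L$, where $a_l=0$ is allowed. Then $(1_{H_1}(x),\dots,1_{H_L}(x))$ takes at most $(L+1)^p$ values.*

*Proof.* The cases $L=0$ and $p=0$ are trivial. By induction on $L$, the sets $H_1,\dots,H_{L-1}$ divide $\mathbb R^p$ into at most $L^p$ cells, and these are convex. The set $H_L$ can split a cell only if $a_L\ne0$ and the cell meets the hyperplane $a_L^\top x=b_L$. By the induction hypothesis within that hyperplane, at most $L^{p-1}$ cells do so. Finally, $L^p+L^{p-1}\le(L+1)^p$. □

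## References

[1] *A. Bücher, J. Segers, T. Staud*: Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067 (2025).

[2] *D. Chafaï, D. Concordet*: On the strong consistency of asymptotic M-estimators. J. Statist. Plann. Inference *137* (2007), 2774–2783.

[3] *J. Dupačová, R. Wets*: Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems. Ann. Statist. *16* (1988), 1517–1549.

[4] *P. Dupuis, R. S. Ellis*: A Weak Convergence Approach to the Theory of Large Deviations. Wiley, New York, 1997.

[5] *E. F. Harding*: The number of partitions of a set of $N$ points in $k$ dimensions induced by hyperplanes. Proc. Edinburgh Math. Soc. *15* (1967), 285–289.

[6] *W. Hoeffding*: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. *58* (1963), 13–30.

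[7] *R. I. Jennrich*: Asymptotic properties of non-linear least squares estimators. Ann. Math. Statist. *40* (1969), 633–643.

[8] *O. Kallenberg*: Foundations of Modern Probability, 2nd ed. Springer, New York, 2002.

[9] *F. Liese, I. Vajda*: M-estimators of structural parameters in pseudolinear models. Applications of Mathematics *44* (1999), 245–270.

[10] *A.-S. Sznitman*: Topics in propagation of chaos. Lecture Notes in Mathematics 1464, Springer, Berlin, 1991, 165–251.

[11] *V. N. Vapnik, A. Ya. Chervonenkis*: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. *16* (1971), 264–280.

[12] *A. Wald*: Note on the consistency of the maximum likelihood estimate. Ann. Math. Statist. *20* (1949), 595–601.
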